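\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Ct}{C_{\rm total}}
\DeclareMathOperator{\im}{Im}

\title{Optimal Cost Complexity of the Diffusion Non-Additive Model for Multi-Fidelity Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity emulators predict the exact solution of a numerical model from runs of limited accuracy. For the Diffusion Non-Additive (DNA) model, Heo, Boutelet, Wang and Sung bounded the cost of reaching accuracy $\epsilon$ by $O(\epsilon^{-d/\eta-\gamma})$, where $d$ is the input dimension, $\eta$ is the order of the kernel, and a run with tuning parameter $t$ costs $t^{-\gamma}$. In this paper, we show that the factor $\epsilon^{-\gamma}$ is unnecessary and determine the optimal cost. Specifically: (i) under their regularity assumption, the optimal cost for the Mat\'ern kernel with $\eta=\nu$ has exact order $\epsilon^{-1/\nu}|\log\epsilon|^{(d-1)(1+1/(2\nu))}$; (ii) for the squared exponential kernel, it is $|\log\epsilon|^{d/2}\exp(\gamma\sqrt{2|\log\epsilon|\log T})$ for geometric levels of ratio $T$, and $|\log\epsilon|^{d+1}$ for freely chosen levels, both up to a factor $(\log|\log\epsilon|)^d$; (iii) these costs are attained by a DNA model of fixed depth with a nested sequential design; and (iv) if one function in the squared exponential native space drives all levels, the unmodified DNA predictor attains cost $\exp(O(|\log\epsilon|^{2/3}))$ when its finest levels receive no runs.
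\end{abstract}
\noindent{\it Keywords}: Surrogate Model, Experimental Design, Gaussian Process, Extrapolation, Minimax Cost

\section{Introduction}

Numerical simulators stand in for physical experiments in much of science and engineering. Their accuracy is usually set by a tuning parameter $t$, such as the mesh size of a finite element solver. The quantity of interest is the output at $t=0$, while the cost of a run grows like $t^{-\gamma}$ as $t$ decreases. \textit{Multi-fidelity modeling} combines runs at several values of $t$, and a basic question is how much computation it needs to predict the exact solution, at every input, to accuracy $\epsilon$.

Many models have been proposed for such data. They include the auto-regressive model of \citet{KO}, the nonstationary model of \citet{Tuo}, and the nonlinear recursions of \citet{Perd} and \citet{RNA}. For additive decompositions, cost bounds in the style of \citet{Giles} were obtained by \citet{Nobile}, \citet{Sung}, \citet{Chen} and, more recently, \citet{Sal}. Each of these analyses runs the simulator at a level whose own error is of order $\epsilon$. For a first-order simulator, one such run costs $\epsilon^{-\gamma}$. Extrapolation can avoid these runs when more regularity in $t$ is available. \citet{LP} exploited this for expectations, and \citet{PRE} and \citet{SPRE} proved that Gaussian process (GP) extrapolation accelerates convergence in $t$.

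The closest work to ours is that of \citet{DNA}, who introduced the Diffusion Non-Additive (DNA) model. It feeds the output of each level, together with $t$, into a GP with a nonseparable kernel. Their Theorem~2 bounds the prediction error by a multiple of the finest tuning parameter plus one interpolation error per level. Their Theorem~3 deduces the cost bound
\begin{equation}\label{eq:old}
\Ct\le C\epsilon^{-d/\eta-\gamma},
\end{equation}
where $\eta=\nu$ for the Mat\'ern kernel and $\eta$ is arbitrary for the squared exponential (SE) kernel. However, \eqref{eq:old} is also the cost of a single-fidelity experiment with $\epsilon^{-d/\eta}$ runs at $t\approx\epsilon$. It therefore shows no gain from the lower fidelities or from extrapolation, and it comes with no lower bound.

In this paper, we replace \eqref{eq:old} by the rates in Table~\ref{tab}. There are three contributions.
(i) We bound the error of the original predictor by the residuals of its coarse levels alone. For the SE kernel, this makes its cost smaller than every power of $1/\epsilon$.
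(ii) We prove a stronger error bound for a DNA model of fixed depth, using only the regularity assumption of \citet{DNA}. For the Mat\'ern kernel, both $\gamma$ and $d$ then disappear from the power of $\epsilon$. With $d=8$, $\nu=5/2$ and $\gamma=2$, for example, the exponent falls from $5.2$ to $0.4$.
(iii) We prove lower bounds for all deterministic procedures, including sequential ones. They match up to a constant for the Mat\'ern kernel and up to $(\log|\log\epsilon|)^d$ for the SE kernel.

\begin{table}[ht]
\centering
\caption{Cost of reaching accuracy $\epsilon$, with $U=\log(1/\epsilon)$ and $p=(d-1)(1+\frac1{2\nu})$. The hypotheses are given in the theorems.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
& Mat\'ern & SE\\
\midrule
\citet{DNA} & $\epsilon^{-d/\nu-\gamma}$ & $\epsilon^{-\gamma-o(1)}$\\
Same predictor (Theorem~\ref{thm:cost1}) & $(U/\epsilon)^{(d+\gamma)/\nu}$ & $\exp(CU^{2/3})$\\
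Optimal, geometric levels (Theorem~\ref{thm:opt}) & $\epsilon^{-1/\nu}U^p$ & $U^{d/2+o(1)}\exp(\gamma\sqrt{2U\log T})$\\
Optimal, free levels (Theorem~\ref{thm:opt}) & $\epsilon^{-1/\nu}U^p$ & $U^{d+1+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The rest of the article proceeds as follows. Section~\ref{sec:model} describes the model and the two predictors. Section~\ref{sec:error} gives the error bounds. Section~\ref{sec:cost} derives the cost complexity and constructs the design, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Materials.

\section{DNA Model and Its Predictors}\label{sec:model}

\subsection{Problem Setup}

Let $\Omega\subset[0,1]^d$ be compact and convex with nonempty interior. A run at $(t,\x)$ returns $f(t,\x)$ and costs $t^{-\gamma}$, where $\gamma>0$. The total cost $\Ct$ is the sum over all runs. Unless stated otherwise, the levels are geometric: $t_l=t_0T^{-l}$ with $T>1$. We write $f_l=f(t_l,\cdot)$, and level $l$ is run on a finite set $\X_l$, where
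\[
\X_L\subseteq\dots\subseteq\X_1\subset\Omega .
\]
Some of these sets may be empty.

Put $D=d+1$ and $\z=(\x,y)\in\R^D$. Up to the parametrization of the lengthscales, the kernels of \citet{DNA}, which build on \citet{Gneiting}, are
\begin{gather*}
K_1(\x,\x')=\prod_{j=1}^d\psi\Big(\frac{x_j-x_j'}{\theta_{1j}}\Big),\\
K((t,\z),(t',\z'))=u^{-\beta D/2-\delta}\prod_{j=1}^D\psi\Big(\frac{z_j-z_j'}{u^{\beta/2}\theta_j}\Big),\qquad u=1+\frac{(t-t')^2}{\theta_t},
\end{gather*}
with $0\le\beta\le1$ and $\delta>0$. Here $\psi(r)=\int e^{ir\xi}\hat\psi(\xi)\,d\xi$ and $\psi(0)=1$, with
\[
\hat\psi(\xi)\propto e^{-\xi^2/4}\quad\text{(SE)},\qquad
\hat\psi(\xi)\propto(2\nu+\xi^2)^{-s}\quad\text{(Mat\'ern)},
\]
where $s=\nu+\frac12\in\{2,3,\dots\}$. This includes their choices $\nu=3/2$ and $\nu=5/2$. The hyperparameters are fixed and the prior means are zero. We denote the reproducing kernel Hilbert spaces (RKHS) on $\R^d$ and $\R^{D+1}$ by $\N_{K_1}$ and $\N_K$. The posterior mean given exact values of a function $W$ in the RKHS is an orthogonal projection of $W$. Hence both the mean and its error have norm at most $\|W\|$.

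\subsection{Recursive and Anchored Predictors}

Let $\mu_1$ be the posterior mean under $K_1$ given $f_1$ on $\X_1$. Let $\mu$ be the posterior mean under $K$ given the values $f_l(\x)$ at the points $(t_l,\x,f_{l-1}(\x))$, for $\x\in\X_l$ and $2\le l\le L$. The predictor analyzed by \citet{DNA}, which we call \textit{recursive}, is
\[
\hat f_1=\mu_1,\qquad \hat f_l(\x)=\mu(t_l,\x,\hat f_{l-1}(\x)),\qquad \hat f(t,\x)=\mu(t,\x,\hat f_L(\x)).
\]

A DNA model with $m$ levels expresses $f(t,\x)$, for every $t<t_m$, as a function of $(t,\x,f_m(\x))$. Runs below $t_m$ can thus train this last function without lengthening the chain. Fix $m\ge1$ and let $L>m$. For $2\le l\le m$, let $\mu_l$ be defined like $\mu$ from the data of level $l$ only. Let $\mu_{m+1}$ be the posterior mean under $K$ given the values $f_l(\x)$ at $(t_l,\x,f_m(\x))$, for $\x\in\X_l$ and $m<l\le L$. The \textit{anchored} predictor is
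\[
\tilde f_1=\mu_1,\qquad \tilde f_l(\x)=\mu_l(t_l,\x,\tilde f_{l-1}(\x))\ \ (l\le m),\qquad \tilde f(t,\x)=\mu_{m+1}(t,\x,\tilde f_m(\x)).
\]
For this predictor, $t_{m+1}>\dots>t_L$ may be arbitrary points of $(0,t_m)$.

\section{Convergence Error Bounds}\label{sec:error}

\subsection{Assumptions and Regularity}

The DNA model consists of a recursion between levels and a terminal map. Each predictor is analyzed under one of the following assumptions.

\begin{assumption}[Shared recursion]\label{as:rec}
We have $f_1=W_1$ and $f_l(\x)=W(t_l,\x,f_{l-1}(\x))$ on $\Omega$ for all $l\ge2$, where $\|W_1\|_{K_1}\le R$ and $\|W\|_K\le R$. In addition, $|f(t,\x)-f(0,\x)|\le Bt$ on $[0,t_1]\times\Omega$.
\end{assumption}

\begin{assumption}[RKHS regularity at one depth]\label{as:term}
There are $W_1\in\N_{K_1}$ and $W_2,\dots,W_{m+1}\in\N_K$, of norm at most $R$, such that $f_1=W_1$ on $\Omega$ and, for $\x\in\Omega$,
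\[
f_l(\x)=W_l(t_l,\x,f_{l-1}(\x))\ \ (2\le l\le m),\qquad f(t,\x)=W_{m+1}(t,\x,f_m(\x))\ \ (0\le t<t_m).
\]
\end{assumption}

An RKHS function on a subset extends to the whole space with the same norm \citep{Aron}. Assumption~\ref{as:term} is therefore Assumption~1 of \citet{DNA} for the single value $L=m$, together with the condition on $f_1$ that their bound also requires. It holds, for some $m$ and $R$, for every simulator covered by their cost theorem. Unlike their constant, ours depend on the norm of the terminal map.

Assumption~\ref{as:rec} is not comparable with theirs. It drops the terminal map, but it places the shared function $W$ in the RKHS, and not only its slices. Every $W\in\N_K$ with $\sup|\partial_yW|<1/T$ generates such a simulator, with $f(0,\x)$ the fixed point of $W(0,\x,\cdot)$ and $f$ linear in $t$ between levels.

Throughout, $c$ and $C$ are positive constants that may depend on $\Omega$, the kernels, $t_0$, $T$, $\gamma$, $R$, $B$ and $m$. They do not depend on $\epsilon$, the number of levels, the design, or the particular simulator.

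Let $\theta_-$ be half the smallest of the $\theta_j$ and $\theta_{1j}$. Let $H$ be the RKHS of the stationary kernel $\Psi(\z)=\prod_{j\le D}\psi(z_j/\theta_-)$, and put $\rho=\sqrt{\theta_t}/4$. In the Mat\'ern case, $C^\nu$ denotes the functions whose derivatives up to order $s-1$ are bounded and $\frac12$-H\"older. Our starting point is that $K$ forces analytic dependence on $t$, even when the smoothness in $\z$ is finite.

\begin{lemma}\label{lem:reg}
The following hold for $w\in\N_K$, with constants depending only on the kernels.
\begin{enumerate}
\item[(a)] $\|\partial_t^kw(t,\cdot)\|_H\le Ck!\,\rho^{-k}\|w\|_K$ for all $k\ge0$ and $t\in\R$.
\item[(b)] For the Mat\'ern kernel, $\|w\|_{C^\nu}\le C\|w\|_K$. For the SE kernel, there is a constant $r\in(0,1]$ such that $w$ extends holomorphically to the tube where all imaginary parts are at most $r$ in modulus, and $|w|+|\nabla w|\le C\|w\|_K$ there. The same statements hold in $H$ and $\N_{K_1}$.
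\end{enumerate}
\end{lemma}

\subsection{Error Bound of the Recursive Predictor}

Define the residuals $E_1=f_1-\mu_1$ and $E_l(\x)=f_l(\x)-\mu(t_l,\x,f_{l-1}(\x))$, and set
\[
\bar E_J(\x)=\max_{l\le J}|E_l(\x)|,\qquad \Lambda=\max\{1,\sup|\partial_y\mu|\}.
\]
Under Assumption~\ref{as:rec}, Lemma~\ref{lem:reg} gives $\Lambda\le C$ for every design, and $\Lambda=1$ if $R$ is small.

\begin{theorem}\label{thm:err1}
Under Assumption~\ref{as:rec}, for every $1\le J\le L$ and all $(t,\x)\in[0,t_L]\times\Omega$,
\[
|f(t,\x)-\hat f(t,\x)|\le Ct_L+CL\Lambda^L\times
\begin{cases}
e^{CJ}\bar E_J(\x)+e^{-cJ^{3/2}}&\text{(SE)},\\
\bar E_J(\x)+t_J^{\nu}&\text{(Mat\'ern)}.
\end{cases}
\]
\end{theorem}

The bound needs no runs beyond level $J$. The term $Ct_L$ can therefore be reduced at no simulation cost, by continuing the fitted recursion through empty levels. The proof shows that the residuals nearly satisfy a linear recurrence. It combines a truncated linearization in the manner of \citet{Carleman} with the annihilating polynomials of classical extrapolation \citep{Sidi}.

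\subsection{Error Bound of the Anchored Predictor}

For a finite set $\Z\subset\R^D$, let
\[
P_\Z(\z)=\sup\{|g(\z)|:\ \|g\|_H\le1,\ g|_\Z=0\}
\]
be the power function, that is, the kriging standard deviation under $\Psi$. Write $l^-=\min(l-1,m)$, with the convention $f_0=\tilde f_0=0$, and define
\[
\Z_l=\{(\x,f_{l^-}(\x)):\x\in\X_l\},\qquad P_l(\x)=P_{\Z_l}(\x,f_{l^-}(\x)),\qquad w_l=\prod_{m<i<l}\frac{t_i}{\rho}.
\]
In particular, $w_l=1$ for $l\le m+1$.

\begin{theorem}\label{thm:err2}
Under Assumption~\ref{as:term}, for any $t_m>t_{m+1}>\dots>t_L>0$ and all $(t,\x)\in[0,t_L]\times\Omega$,
\[
|f(t,\x)-\tilde f(t,\x)|\le C\Big(w_{L+1}+\sum_{l=1}^Lw_lP_l(\x)\Big).
\]
\end{theorem}

For geometric levels, $w_l=T^{-l^2/2+O(l)}$. Compared with Theorem~2 of \citet{DNA}, the extrapolation error $t_L$ is thus replaced by $T^{-L^2/2+O(L)}$, and the interpolation errors of the expensive levels are damped by the same kind of factor. The mechanism is Richardson extrapolation on a sparse grid \citep[compare][]{LP,Nobile}, which the posterior mean carries out implicitly.

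\section{Cost Complexity and Experimental Design}\label{sec:cost}

From now on, $\epsilon$ is sufficiently small, $U=\log(1/\epsilon)$, and $p=(d-1)(1+\frac1{2\nu})$. A predictor has \textit{accuracy $\epsilon$} if its error at $t=0$ is at most $\epsilon$ everywhere on $\Omega$.

\subsection{Sample Allocation for the Recursive Predictor}

Theorem~\ref{thm:err1} suggests running one space-filling design at levels $1,\dots,J$ and leaving levels $J+1,\dots,L$ empty.

\begin{theorem}\label{thm:cost1}
Under Assumption~\ref{as:rec}, a design of this form gives the recursive predictor accuracy $\epsilon$ at the following cost.
\begin{enumerate}
\item[(a)] For the SE kernel, $\Ct\le\exp(CU^{2/3})$.
\item[(b)] For the Mat\'ern kernel, $\Ct\le C(U/\epsilon)^{(d+\gamma)/\nu}$, provided that $\Lambda=1$ for every design and $\sup_l\|f_l\|_{C^\nu(\Omega)}\le B$.
\end{enumerate}
\end{theorem}

Part (a) requires no contraction property. The two conditions in (b) do not appear in the statement of \eqref{eq:old}. Its proof, however, bounds products of Lipschitz constants by one and uses interpolation order $\nu$ on all graphs with a common constant. Our conditions serve only to justify these two steps.

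\subsection{Optimal Cost Complexity}

To allocate runs by Theorem~\ref{thm:err2}, we must know how many points make the power function small on a graph $\M_l=\{(\x,f_l(\x)):\x\in\Omega\}$.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:term}, let $0\le l\le m$ and $\tau>0$. If $\z_1,\dots,\z_n\in\M_l$ satisfy $P_{\{\z_1,\dots,\z_{i-1}\}}(\z_i)\ge\tau$ for all $i$, then
\[
n\le\bar n(\tau):=
\begin{cases}
C\log^d(2+1/\tau)&\text{(SE)},\\
C\tau^{-1/\nu}\log^p(2+1/\tau)&\text{(Mat\'ern)}.
\end{cases}
\]
\end{lemma}

The Mat\'ern count has the order known for uniform recovery of a single $d$-variate function of mixed smoothness $s$ \citep{Tem,DTU}. Thus the additional coordinate $y$ does not cost even a logarithm. The proof bounds the Kolmogorov widths on a Lipschitz graph and then applies a variant of the determinant argument of \citet{DPW}. That argument was brought to kernel interpolation by \citet{SH}; see also \citet{WSH}.

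Consider deterministic procedures that choose finitely many runs, possibly sequentially, and have accuracy $\epsilon$ for all simulators satisfying Assumption~\ref{as:term} with given $m$ and $R$. Let $\mathcal C_{\rm geo}(\epsilon)$ be the infimum of their worst-case costs when runs are restricted to the geometric levels. Let $\mathcal C_{\rm free}(\epsilon)$ be the infimum when every $t\in(0,t_1]$ is allowed. The following is our main result.

\begin{theorem}\label{thm:opt}
Let $m\ge1$, $R>0$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] For the Mat\'ern kernel,
\[
c\,\epsilon^{-1/\nu}U^p\le\mathcal C_{\rm free}(\epsilon)\le\mathcal C_{\rm geo}(\epsilon)\le C\epsilon^{-1/\nu}U^p .
\]
\item[(b)] For the SE kernel,
\[
\frac{c\,U^{d/2}}{(\log U)^d}\,e^{\gamma\sqrt{2U\log T}}\le\mathcal C_{\rm geo}(\epsilon)\le CU^{d/2}e^{\gamma\sqrt{2U\log T}} .
\]
\item[(c)] For the SE kernel,
\[
\frac{c\,U^{d+1}}{(\log U)^d}\le\mathcal C_{\rm free}(\epsilon)\le CU^{d+1}.
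\]
\end{enumerate}
The upper bounds are attained by the anchored predictor with the design of Section~\ref{sec:design}. In case (a), nested space-filling designs fixed in advance give it accuracy $\epsilon$ at cost $C\epsilon^{-d/\nu}$.
\end{theorem}

For the Mat\'ern kernel, emulating the exact solution therefore has the same cost order as emulating the cheapest simulator, whatever the value of $\gamma$. For the SE kernel, geometric refinement is itself suboptimal, since the cost in (b) exceeds every power of $U$. A factor $\exp(C\sqrt U)$ arises for the same reason in the upper bounds of \citet{LP}.

\subsection{Experimental Design Construction}\label{sec:design}

The design adds points wherever the kriging standard deviation is too large, as in the $P$-greedy algorithm \citep[see][]{SH}. Since the graphs are unknown, it searches along their current estimates. Let $c_0\le1/2$ be a sufficiently small constant.

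\begin{itemize}
\item Step 1: Choose the levels above $m$ and their tolerances $\tau_l$.
\begin{itemize}
\item For geometric levels, take the smallest $L>m$ with $w_{L+1}\le c_0\epsilon$, and set $\tau_l=c_0\epsilon2^{-l}/w_l$.
\item For free levels, take $L=m+\lceil\log_2(1/(c_0\epsilon))\rceil$ and any $t_{m+1}>\dots>t_L$ in $[t_*/2,t_*]$, where $t_*=\min(t_m,\rho)/2$. Set $\tau_l=c_0\epsilon$.
\end{itemize}
\item Step 2: For $l\le m$, set $\tau_l=c_0^{m+1-l}\min_{m<i\le L}\tau_i$.
\item Step 3: Starting from empty designs, visit the levels in the order $1,\dots,m,L,L-1,\dots,m+1$. At level $l$, as long as some $\x\in\Omega$ satisfies
\[
P_{\Z_l}(\x,\tilde f_{l^-}(\x))>2\tau_l/3,
\]
add it to $\X_1,\dots,\X_l$ and perform the missing runs. In this step, each $\tilde f_l$ with $l\le m$ is computed once, at the end of the visit to level $l$.
\item Step 4: Compute the anchored predictor from all the runs.
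\end{itemize}

\section{Conclusion and Discussion}\label{sec:end}

We have shown that the DNA model does not need any run whose own error is as small as the target accuracy. We have also determined its optimal cost, up to a constant for the Mat\'ern kernel and up to $(\log U)^d$ for the SE kernel. The gain in $\gamma$ comes from the regularity that the kernel imposes, and it should not be expected for simulators that are merely Lipschitz in $t$.

Like \eqref{eq:old}, our bounds concern plug-in predictors with fixed hyperparameters and exact data, and they count only the cost of the simulator. In particular, the closely spaced levels in Theorem~\ref{thm:opt}(c) would amplify solver noise. Two questions remain open: the exact iterated logarithm in Theorem~\ref{thm:opt}(b,c), and whether the rates of Theorem~\ref{thm:cost1} are optimal under Assumption~\ref{as:rec}.

\begin{thebibliography}{99}\small
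\bibitem[Alpert(1993)]{Alpert} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\bibitem[Aronszajn(1950)]{Aron} Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.
\bibitem[Carleman(1932)]{Carleman} Carleman, T. (1932). Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.} 59, 63--87.
\bibitem[Chen and Tuo(2024)]{Chen} Chen, G. and Tuo, R. (2024). Fixed-budget optimal designs for multi-fidelity computer experiments. arXiv:2405.20644.
\bibitem[DeVore et al.(2013)]{DPW} DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 455--466.
\bibitem[D\~ung et al.(2018)]{DTU} D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
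\bibitem[Giles(2008)]{Giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.
\bibitem[Gneiting(2002)]{Gneiting} Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. \emph{J. Amer. Statist. Assoc.} 97, 590--600.
\bibitem[Heo et al.(2025)]{DNA} Heo, J., Boutelet, R., Wang, W. and Sung, C.-L. (2025). Diffusion non-additive model for multi-fidelity simulations with tunable precision. arXiv:2506.08328.
\bibitem[Heo and Sung(2025)]{RNA} Heo, J. and Sung, C.-L. (2025). Active learning for a recursive non-additive emulator for multi-fidelity computer experiments. \emph{Technometrics} 67, 58--72.
\bibitem[Kennedy and O'Hagan(2000)]{KO} Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. \emph{Biometrika} 87, 1--13.
\bibitem[Lemaire and Pag\`es(2017)]{LP} Lemaire, V. and Pag\`es, G. (2017). Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli} 23, 2643--2692.
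\bibitem[Nobile et al.(2018)]{Nobile} Nobile, F., Tempone, R. and Wolfers, S. (2018). Sparse approximation of multilinear problems with applications to kernel-based methods in UQ. \emph{Numer. Math.} 139, 247--280.
\bibitem[Oates et al.(2025)]{PRE} Oates, C. J., Karvonen, T., Teckentrup, A. L., Strocchi, M. and Niederer, S. A. (2025). Probabilistic Richardson extrapolation. \emph{J. R. Stat. Soc. B} 87, 457--479.
\bibitem[Oates et al.(2026)]{SPRE} Oates, C. J., Howey, R. and Karvonen, T. (2026). Sparse probabilistic Richardson extrapolation. arXiv:2604.02072.
\bibitem[Perdikaris et al.(2017)]{Perd} Perdikaris, P., Raissi, M., Damianou, A., Lawrence, N. D. and Karniadakis, G. E. (2017). Nonlinear information fusion algorithms for data-efficient multi-fidelity modelling. \emph{Proc. R. Soc. A} 473, 20160751.
\bibitem[Potapov(1955)]{Potapov} Potapov, V. P. (1955). The multiplicative structure of $J$-contractive matrix functions. \emph{Trudy Moskov. Mat. Obshch.} 4, 125--236.
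\bibitem[Salatovic et al.(2026)]{Sal} Salatovic, S., Teckentrup, A. L. and Krumscheid, S. (2026). Multilevel Gaussian processes with applications to inverse problems. arXiv:2610.23202.
\bibitem[Santin and Haasdonk(2017)]{SH} Santin, G. and Haasdonk, B. (2017). Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.} 10, 68--78.
\bibitem[Sidi(2003)]{Sidi} Sidi, A. (2003). \emph{Practical Extrapolation Methods}. Cambridge University Press.
\bibitem[Sung et al.(2024)]{Sung} Sung, C.-L., Ji, Y., Mak, S., Wang, W. and Tang, T. (2024). Stacking designs: designing multifidelity computer experiments with target predictive accuracy. \emph{SIAM/ASA J. Uncertain. Quantif.} 12, 157--181.
\bibitem[Temlyakov(1993)]{Tem} Temlyakov, V. N. (1993). On approximate recovery of functions with bounded mixed derivative. \emph{J. Complexity} 9, 41--59.
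\bibitem[Tuo et al.(2014)]{Tuo} Tuo, R., Wu, C. F. J. and Yu, D. (2014). Surrogate modeling of computer experiments with different mesh densities. \emph{Technometrics} 56, 372--380.
\bibitem[Wendland(2004)]{Wend} Wendland, H. (2004). \emph{Scattered Data Approximation}. Cambridge University Press.
\bibitem[Wenzel et al.(2022)]{WSH} Wenzel, T., Santin, G. and Haasdonk, B. (2022). Stability of convergence rates: kernel interpolation on non-Lipschitz domains. arXiv:2203.12532.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs in Section~\ref{sec:error}}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{s:reg}

At lag $\sigma=t-t'$, the kernel $K$ equals $\int e^{i\omega\cdot(\z-\z')}S(\sigma,\omega)\,d\omega$, where
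\begin{equation}\label{eq:spec}
S(\sigma,\omega)=u^{-\delta}\prod_{j=1}^D\theta_j\hat\psi(u^{\beta/2}\theta_j\omega_j),\qquad u=1+\sigma^2/\theta_t .
\end{equation}
Let $S_\Psi$ be the spectral density of $\Psi$. For complex $|\sigma|\le2\rho$ we have $|u-1|\le1/4$, and the binomial series gives $|u^\beta-1|\le1-(3/4)^\beta\le1/4$. Hence $\operatorname{Re}u^\beta\ge3/4$. For both kernels, $S$ is therefore holomorphic in $\sigma$ on this disc, with $|S(\sigma,\omega)|\le CS_\Psi(\omega)$.

Take finitely many $a_i\in\R$ and $\z_i\in\R^D$, and put $Q=\sum_{i,j}a_ia_j\Psi(\z_i-\z_j)$. The curve $v(t)=\sum_ia_iK(\cdot,(t,\z_i))$ in $\N_K$ satisfies $\langle v(t),v(t')\rangle=\kappa(t-t')$, where
\[
\kappa(\sigma)=\int\Big|\sum_ja_je^{i\omega\cdot\z_j}\Big|^2S(\sigma,\omega)\,d\omega .
\]
This function is holomorphic and bounded by $CQ$ on the disc. So $v$ is smooth, and Cauchy's estimate gives
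\[
\|v^{(k)}(t)\|_K^2=|\kappa^{(2k)}(0)|\le C(2k)!\,(2\rho)^{-2k}Q\le C(k!)^2\rho^{-2k}Q .
\]
Thus $|\sum_ia_i\partial_t^kw(t,\z_i)|\le Ck!\rho^{-k}\|w\|_K\sqrt Q$ for all such $a_i$ and $\z_i$. The Riesz representation theorem in $H$ gives (a).

For $g\in H$ we have $\|\partial^\alpha g\|_\infty^2\le\|g\|_H^2\int\omega^{2\alpha}S_\Psi$. In the SE case this gives $\|\partial^\alpha g\|_\infty\le C^{|\alpha|}\alpha!\|g\|_H$. In the Mat\'ern case the integral is finite for $|\alpha|\le s-1$, and the bound
\[
\int\omega^{2\alpha}|e^{ih\omega_j}-1|^2S_\Psi(\omega)\,d\omega\le C|h|
\]
shows that $\partial^\alpha g$ is $\frac12$-H\"older. This proves (b) in $H$, and together with (a) it proves (b) in $\N_K$. Finally, a comparison of spectral densities gives
\begin{equation}\label{eq:K1}
\|g(\x)\psi(y/\theta_-)\|_H\le C\|g\|_{K_1},\qquad g\in\N_{K_1},
\end{equation}
which proves (b) in $\N_{K_1}$. \qed

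\medskip
We record a consequence for the levels. Under either assumption, the recursion extends $f_l$ to $\R^d$; under Assumption~\ref{as:term} we take $l\le m$. In the Mat\'ern case, composition preserves $C^\nu$ because $\nu>1$, so $\|f_l\|_{C^\nu}\le C$ for $l\le m$. In the SE case, let $A\ge1$ be a common Lipschitz constant of the maps on the tube, for the maximum norm. The maps are real at real points, so by induction $f_l$ extends holomorphically and
\begin{equation}\label{eq:tube}
|\im f_l(\x)|\le A^l\|\im\x\|_\infty\le r\qquad\text{whenever }\|\im\x\|_\infty\le rA^{-l}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:err1}}

Fix $\x$, and put $q=1/T$ and $y_\infty=f(0,\x)$. Define
\[
G(t,y)=\big(qt,\ W(t,\x,y_\infty+y)-y_\infty\big),\qquad g(t,y)=(W-\mu)(t,\x,y_\infty+y).
\]
For $l\ge2$, the points $\mathbf v_l=(t_l,f_{l-1}(\x)-y_\infty)$ satisfy
\[
\mathbf v_{l+1}=G(\mathbf v_l),\qquad \|\mathbf v_l\|_\infty\le Cq^l,\qquad E_l:=E_l(\x)=g(\mathbf v_l).
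\]
By continuity, $G(0)=0$. Also $|E_l|\le R$.

\textit{Step 1: an approximate recurrence.} Let $n=s$ in the Mat\'ern case, and let $n\ge2$ be arbitrary in the SE case. Put $N=n(n+1)/2$ and $\lambda=\partial_yW(0,\x,y_\infty)$. Composition with $G$ acts linearly on the $N$-dimensional space of Taylor polynomials at $0$ of degree less than $n$. It sends $t^jy^k$ to $(qt)^j(at+\lambda y)^k$ plus terms of higher degree, where $a=\partial_tW(0,\x,y_\infty)$. Ordering the monomials by degree and then by $j$ makes this action triangular. Its characteristic polynomial is therefore
\[
\chi(\zeta)=\prod_{j+k<n}(\zeta-q^j\lambda^k)=\sum_{i=0}^N\chi_i\zeta^i .
\]
By the Cayley--Hamilton theorem, all derivatives of order less than $n$ of $g^*=\sum_i\chi_i\,g\circ G^{i}$ vanish at $0$, where $G^i$ is the $i$th iterate. With the shift $(\Sh E)_l=E_{l+1}$, we have $(\chi(\Sh)E)_l=g^*(\mathbf v_l)$. We claim that
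\begin{equation}\label{eq:recur}
|(\chi(\Sh)E)_l|\le Mq^{\eta l}\quad(l\ge2),\qquad
(M,\eta)=\begin{cases}(e^{Cn^3},\,n)&\text{(SE)},\\(C,\,\nu)&\text{(Mat\'ern)}.\end{cases}
\end{equation}

In the Mat\'ern case, $N$ is fixed and $|\lambda|\le C$. By Lemma~\ref{lem:reg}, $g^*$ has bounded $C^\nu$ norm on a fixed ball containing all $\mathbf v_l$, and Taylor's theorem gives \eqref{eq:recur}.

In the SE case, $\|G(\mathbf v)\|_\infty\le A\|\mathbf v\|_\infty$ for complex $\|\mathbf v\|_\infty\le r$. Moreover $|\lambda|\le A$, so $\sum_i|\chi_i|\le(1+A^n)^N$. Thus $g^*$ is holomorphic and bounded by $C(1+A^n)^N$ on the polydisc of radius $rA^{-N}$. For $\mathbf v_l$ in that polydisc, the Schwarz lemma on complex lines through $0$ gives
\[
|g^*(\mathbf v_l)|\le C(1+A^n)^N\big(A^N\|\mathbf v_l\|_\infty/r\big)^n .
\]
For $\mathbf v_l$ outside it, the same inequality follows from $\sup_i|E_i|\le R$. Since $N\le n^2$, this proves \eqref{eq:recur}.

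\textit{Step 2: solving the recurrence.} Write $\chi(\zeta)=(\zeta-1)\chi_+(\zeta)\chi_-(\zeta)$. The first factor corresponds to $j=k=0$. The monic polynomials $\chi_+$ and $\chi_-$ contain the remaining roots of modulus greater than $\sqrt q$ and at most $\sqrt q$, respectively. Let $\Delta=(\Sh-1)E$. Since $g$ is Lipschitz, $\Delta_l=O(q^l)$, and the same holds for any polynomial in $\Sh$ applied to $\Delta$.

Suppose that $V_l=O(q^l)$ and $V'=(\Sh-\zeta)V$. If $|\zeta|>\sqrt q$, then $V_l=-\sum_{i\ge0}\zeta^{-i-1}V'_{l+i}$. A bound $|V'_l|\le M'q^{\eta l}$ therefore implies $|V_l|\le M'q^{\eta l}/(\sqrt q-q)$. Removing the factors of $\chi_+$ from \eqref{eq:recur} one at a time gives
\[
|(\chi_-(\Sh)\Delta)_l|\le C^NMq^{\eta l}.
\]
If $|\zeta|\le\sqrt q$, summing $|V_{l+1}|\le\sqrt q\,|V_l|+|V'_l|$ gives
\[
\sum_{l\ge k}|V_l|\le\frac1{1-\sqrt q}\Big(|V_k|+\sum_{l\ge k}|V'_l|\Big).
\]
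We use this to remove the factors of $\chi_-$. Each initial value $V_k$ that occurs is a combination of $E_k,\dots,E_{k+N-1}$ whose coefficients have absolute sum at most $2^N$. Taking $k=J-N+1$, we obtain for $J>N$
\begin{equation}\label{eq:prop}
\sup_{l\ge k}|E_l|\le|E_k|+\sum_{l\ge k}|\Delta_l|\le C^N\big(\bar E_J(\x)+Mq^{\eta(J-N+1)}\big).
\end{equation}

In the Mat\'ern case, the right side is at most $C(\bar E_J+t_J^\nu)$. In the SE case, take $n=\lfloor c_1\sqrt J\rfloor$ with $c_1$ small and $J$ large. Then $N\le J/2$, and
\[
C^NMq^{n(J-N+1)}\le\exp\big(Cn^3-\tfrac12nJ\log T\big)\le e^{-cJ^{3/2}} .
\]
So \eqref{eq:prop} is at most $e^{CJ}\bar E_J+e^{-cJ^{3/2}}$. For bounded $J$, these bounds hold up to a constant because $|E_l|\le R$. Hence $\sup_{l\ge1}|E_l|$ is at most $C$ times the expression after the brace in the theorem.

\textit{Step 3: the predictor.} Put $\hat f_{L+1}(\x)=\mu(t_{L+1},\x,\hat f_L(\x))$. As in Lemma~3 of \citet{DNA}, $|f_l-\hat f_l|\le|E_l|+\Lambda|f_{l-1}-\hat f_{l-1}|$, and so
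\[
|f_{L+1}(\x)-\hat f_{L+1}(\x)|\le(L+1)\Lambda^L\sup_l|E_l| .
\]
For $t\le t_L$, Assumption~\ref{as:rec} gives $|f(t,\x)-f_{L+1}(\x)|\le2Bt_L$. Lemma~\ref{lem:reg} gives $|\hat f(t,\x)-\hat f_{L+1}(\x)|\le Ct_L$. Adding the three bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:err2}}

Let $e_l=W_l-\mu_l$. For $2\le l\le m$, the function $e_l(t_l,\cdot)$ vanishes on $\Z_l$, and its $H$-norm is at most $C$ by Lemma~\ref{lem:reg}(a). Hence $|e_l(t_l,\x,f_{l-1}(\x))|\le CP_l(\x)$. Similarly, \eqref{eq:K1} gives $|e_1(\x)|\le CP_1(\x)$. Since $|\partial_y\mu_l|\le C$ and $m$ is fixed, induction gives
\begin{equation}\label{eq:low}
|f_l(\x)-\tilde f_l(\x)|\le C\sum_{i\le l}P_i(\x),\qquad l\le m .
\end{equation}
With $e=e_{m+1}$ and $\z=(\x,f_m(\x))$, it follows that
\[
|f(t,\x)-\tilde f(t,\x)|\le|e(t,\z)|+C\sum_{l\le m}P_l(\x).
\]

For $m<l\le L$, let $g_l(\cdot)$ be the divided difference of $e$ in $t$ at the nodes $t_{m+1},\dots,t_l$. Newton's interpolation formula gives, for some real $t'$,
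\[
e(t,\z)=\sum_{l=m+1}^Lg_l(\z)\prod_{m<i<l}(t-t_i)+\frac{\partial_t^{L-m}e(t',\z)}{(L-m)!}\prod_{m<i\le L}(t-t_i).
\]
By the Hermite--Genocchi formula, $g_l$ is an average of the functions $\partial_t^ke(t'',\cdot)/k!$ over $t''$, with $k=l-m-1$. Lemma~\ref{lem:reg}(a) therefore gives $\|g_l\|_H\le C\rho^{-(l-m-1)}$.

The designs are nested, and all levels above $m$ use the same last coordinate $f_m$. Hence $e(t_i,\cdot)$ vanishes on $\Z_l$ for every $m<i\le l$, and so does $g_l$. Thus $|g_l(\z)|\le C\rho^{-(l-m-1)}P_l(\x)$. As $|t-t_i|\le t_i$, the $l$th term is at most $Cw_lP_l(\x)$. By Lemma~\ref{lem:reg}(a), the remainder is at most $Cw_{L+1}$. \qed

\section{Proofs in Section~\ref{sec:cost}}

\subsection{Proof of Theorem~\ref{thm:cost1}}

We use local polynomial reproduction \citep[Theorem~3.14, with the constants in its proof]{Wend}. As $\Omega$ satisfies an interior cone condition, there is $C_\Omega$ with the following property. Let $\X\subset\Omega$ have fill distance $h=\sup_{\x\in\Omega}\min_{\x'\in\X}\|\x-\x'\|_2$, with $C_\Omega k^2h\le1$. Then every $\x\in\Omega$ admits weights $a_i$ on points $\x_i\in\X$ within distance $C_\Omega k^2h$ of $\x$, such that $\sum|a_i|\le2$ and $\sum a_i\pi(\x_i)=\pi(\x)$ for all polynomials $\pi$ of degree at most $k$.

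Let $E$ vanish on $\X$, and let $\pi$ be its Taylor polynomial of degree $k-1$ at $\x$. Then $|E(\x)|\le2\max_i|(\pi-E)(\x_i)|$. Taking $k=s$ gives
\begin{equation}\label{eq:z1}
\sup_\Omega|E|\le C\|E\|_{C^\nu(\Omega)}h^\nu ,
\end{equation}
which is trivial if $C_\Omega s^2h>1$. If $E$ is holomorphic and bounded by $M$ for $\|\im\x\|_\infty\le r'\le1$, and $C_\Omega k^2h\le r'/2$, then Cauchy's estimate on lines gives
\begin{equation}\label{eq:z2}
\sup_\Omega|E|\le4M(C_\Omega k^2h/r')^k .
\end{equation}

Choose $L$ of order $U$ so that the first term in Theorem~\ref{thm:err1} is at most $\epsilon/2$ and $t_L\le\epsilon$. Take $\X_1=\dots=\X_J$ with fill distance at most $h$ and at most $Ch^{-d}$ points, and leave the other levels empty. Then $E_1,\dots,E_J$ vanish on $\X_1$, and $\Ct\le Ch^{-d}t_J^{-\gamma}$.

(a) Since $\Lambda\le C$, we have $CL\Lambda^L\le e^{C_1U}$. By Lemma~\ref{lem:reg} and \eqref{eq:tube}, the residuals $E_1,\dots,E_J$ are holomorphic and bounded by $C$ on the tube of width $r'=rA^{-J}$. Taking $k=J$ and $h=r'e^{-J}/(C_\Omega J^2)$ in \eqref{eq:z2} gives $\bar E_J\le Ce^{-J^2}$. The second term in Theorem~\ref{thm:err1} is then at most $C\exp(C_1U-cJ^{3/2})$. This is below $\epsilon/2$ for $J=\lceil C_2U^{2/3}\rceil$ with $C_2$ large. For small $\epsilon$ we have $J\le L$, and $\Ct\le e^{CJ}$.

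(b) The residuals have bounded $C^\nu(\Omega)$ norms, so $\bar E_J\le Ch^\nu$ by \eqref{eq:z1}. Take $h=(c\epsilon/U)^{1/\nu}$ and the smallest $J$ with $t_J\le h$. Then $J\le L$ for small $\epsilon$, because $\nu>1$. The second term is at most $CUh^\nu\le\epsilon/2$, and $\Ct\le Ch^{-d-\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Define the widths
\[
a_k=\inf_{\dim V\le k}\ \sup_{\z\in\M_l}\operatorname{dist}_H\big(\Psi(\cdot-\z),V\big).
\]
To show $a_k\le a$, it suffices to find $k$ bounded functionals on $H$ such that every $g$ annihilated by them satisfies $|g|\le a\|g\|_H$ on $\M_l$.

\textit{Step 1: widths for the SE kernel.} By Lemma~\ref{lem:reg} and \eqref{eq:tube}, $g(\x,f_l(\x))$ is holomorphic and bounded by $C\|g\|_H$ on the tube of width $r'=rA^{-m}$. Cover $\Omega$ by a fixed number of cubes of side $r'$. As functionals, take the Taylor coefficients of degree less than $i$ at their centers. There are at most $Ci^d$ of them, and the Taylor remainder is at most $C2^{-i}\|g\|_H$. Hence
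\begin{equation}\label{eq:w1}
a_k\le C\exp(-ck^{1/d}).
\end{equation}

\textit{Step 2: widths for the Mat\'ern kernel.} The function $f_l$ is bounded and Lipschitz with constants at most $C$. After an affine change of $y$, we may assume $\M_l\subset[0,1]^D$. Restriction maps $H$ boundedly into the $D$-fold Hilbert tensor product of the Sobolev space $H^s[0,1]$. We give $H^s[0,1]$ the equivalent squared norm $\sum_{i<s}g^{(i)}(0)^2+\int(g^{(s)})^2$.

For each dyadic interval $I$, consider the functions that are supported in $I$, are polynomials of degree less than $s$ on each half of $I$, and have $s$ vanishing moments. This space has dimension $s$. These spaces and the polynomials of degree less than $s$ decompose $L^2[0,1]$ orthogonally \citep{Alpert}. The $s$-fold antiderivative of a unit function belonging to $I$ is supported in $I$ and bounded by $|I|^{s-1/2}=|I|^\nu$. We assign the polynomials of degree less than $2s$ to $I=[0,1]$ and take tensor products. This gives an orthonormal basis with at most $(3s)^D$ elements for each dyadic box $Q$, each supported in $Q$ and bounded by $C|Q|^\nu$.

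Say that a box has shape $\jj\in\mathbb N_0^D$ if its sides are $2^{-j_1},\dots,2^{-j_D}$. Write $|\jj|=\sum_ij_i$ and $k(\jj)=\min_ij_i$. Over each of the $2^{j_1+\dots+j_d}$ base boxes, $f_l$ oscillates by at most $C2^{-k(\jj)}$. The graph therefore meets at most $C2^{j_D-k(\jj)}$ boxes above each base box, and at most $C2^{|\jj|-k(\jj)}$ boxes of shape $\jj$ in total. The number of shapes with $|\jj|=i$ and $k(\jj)=k$ is at most $D(i+1)^{d-1}$.

Fix an integer $b\ge1$. As functionals, take the basis coefficients for all boxes that meet $\M_l$ and satisfy $|\jj|\le b+k(\jj)/2$. Their number is at most
\[
C\sum_{k\ge0}\ \sum_{i\le b+k/2}(i+1)^{d-1}2^{i-k}\le C\sum_{k\ge0}(b+k)^{d-1}2^{b-k/2}\le Cb^{d-1}2^b .
\]
Suppose that these coefficients of $g$ vanish, and let $\z\in\M_l$. The point $\z$ lies in at most $2^D$ boxes of each shape, so the Cauchy--Schwarz inequality gives
\[
|g(\z)|^2\le C\|g\|_H^2\sum_{k\ge0}\ \sum_{i>b+k/2}(i+1)^{d-1}4^{-\nu i}\le Cb^{d-1}4^{-\nu b}\|g\|_H^2 .
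\]
Since $p\nu=(d-1)(\nu+\frac12)$ and the widths are nonincreasing, we conclude that
\begin{equation}\label{eq:w2}
a_k\le C(k+1)^{-\nu}\log^{p\nu}(k+2).
\end{equation}

\textit{Step 3: the determinant.} The matrix $\mathbf G=(\Psi(\z_i-\z_j))_{i,j\le n}$ has determinant $\prod_iP_{\{\z_1,\dots,\z_{i-1}\}}(\z_i)^2\ge\tau^{2n}$. Project the vectors $\Psi(\cdot-\z_i)$ onto a space $V$ of dimension at most $k$ and onto $V^\perp$. This writes $\mathbf G$ as a matrix of rank at most $k$ plus a positive semidefinite matrix of trace $\sum_i\operatorname{dist}(\Psi(\cdot-\z_i),V)^2$. By Weyl's inequality and an infimum over $V$, the $i$th largest eigenvalue of $\mathbf G$ is at most $na_k^2/(i-k)$ for $k<i$. Taking $k=\lfloor i/2\rfloor$ and using $n^n/n!\le e^n$ gives
\[
\tau\le\sqrt{2e}\,\Big(\prod_{i=1}^na_{\lfloor i/2\rfloor}\Big)^{1/n}.
\]
By \eqref{eq:w1} and \eqref{eq:w2}, the right side is at most $C\exp(-cn^{1/d})$ and $Cn^{-\nu}\log^{p\nu}(n+2)$, respectively. Solving for $n$ proves the lemma. \qed

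\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:opt}}

\textit{Accuracy.} The value $P_\Z(\z)$ is the distance from $\Psi(\cdot-\z)$ to a subspace of $H$, and $\Psi$ is twice continuously differentiable. Hence $P_\Z$ is Lipschitz with a constant $C_\Psi$ that does not depend on $\Z$.

We show by induction that the visit to level $l$ adds at most $\bar n(\tau_l/3)$ points and ends with $\sup_\Omega P_l\le\tau_l$. By \eqref{eq:low}, the induction hypothesis and Step~2 of the design,
\[
C_\Psi\sup_\Omega|\tilde f_{l^-}-f_{l^-}|\le C\sum_{i\le l^-}\tau_i\le2Cc_0\tau_l\le\tau_l/3
\]
if $c_0$ is small. Every added point thus has $P_l(\x)>\tau_l/3$ at the time it is added. Removing points from $\Z_l$ only increases the power function, so Lemma~\ref{lem:count} applies to the points added during this visit. When the visit ends, $P_l\le2\tau_l/3+\tau_l/3$ on $\Omega$. Later runs can only decrease $P_l$.

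In both versions of Step~1, we have $w_{L+1}\le c_0\epsilon$, $\sum_{l>m}w_l\tau_l\le2c_0\epsilon$ and $\sum_{l\le m}\tau_l\le c_0\epsilon$. For free levels this uses $w_l\le2^{-(l-m-1)}$ for $l>m$. By Theorem~\ref{thm:err2}, the error is at most $4Cc_0\epsilon\le\epsilon$.

\textit{Cost for geometric levels.} A point added during the visit to level $l$ costs at most $CT^{\gamma l}$, so
\[
\Ct\le C\sum_{l=1}^LT^{\gamma l}\,\bar n(\tau_l/3).
\]
From $\log(1/w_l)=\frac12l^2\log T+O(l)$ we get $L=\sqrt{2U/\log T}+O(1)$. The same formula shows that $2^lw_l$ is bounded, so $\tau_l\ge c\epsilon$ for all $l$.

In case (a), it follows that
\[
\Ct\le C\epsilon^{-1/\nu}U^p\sum_{l\ge1}T^{\gamma l}(2^lw_l)^{1/\nu},
\]
and the series converges for every $\gamma$.

In case (b), the levels $l\le m$ contribute $O(U^d)$. For $l>m$, the inequality $w_{L+1}\le c_0\epsilon$ gives
\[
1/\tau_l\le2^lw_l/w_{L+1}=2^l\prod_{i=l}^L(\rho/t_i)\le e^{CL(L-l+1)}.
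\]
Therefore
\[
\Ct\le CU^d+CL^d\sum_{l\le L}T^{\gamma l}(L-l+1)^d\le CL^dT^{\gamma L}\le CU^{d/2}e^{\gamma\sqrt{2U\log T}} .
\]

\textit{Cost for free levels.} Every run costs at most $C$, and $L\le CU$. The visits to levels $1,\dots,m$ and $L$ add $O(U^d)$ points. The remaining visits add none, because their stopping rule is the one already met at level $L$. Thus $\Ct\le CU^{d+1}$, which is (c).

\textit{Designs fixed in advance.} In the Mat\'ern case, $g(\x,f_{l^-}(\x))$ has $C^\nu$ norm at most $C\|g\|_H$ by Section~\ref{s:reg}. By \eqref{eq:z1}, a net of $\Omega$ with at most $C(1+\tau_l^{-d/\nu})$ points ensures $P_l\le\tau_l$. Add such a net to $\X_1,\dots,\X_l$ for each $l$. The accuracy is $\epsilon$ as above, and the cost is at most
\[
CT^{\gamma L}+C\epsilon^{-d/\nu}\sum_{l\ge1}T^{\gamma l}(2^lw_l)^{d/\nu}\le C\epsilon^{-d/\nu}.
\]
This completes the proof of the upper bounds. \qed

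\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:opt}}

We first show that $\N_K$ contains enough product functions. Put $\theta_+=2\max_j\theta_j$, and let $H_+$ be the RKHS on $\R^d$ of the stationary kernel $\prod_{j\le d}\psi(x_j/\theta_+)$.

\begin{lemma}\label{lem:test}
There is $b>0$ with the following property. If $\phi$ is holomorphic and bounded by one on the strip $|\im t|\le b$, and real on $\R$, then
\[
\big\|e^{-t^2}\phi(t)\,g(\x)\,\psi(y/\theta_+)\big\|_K\le C\|g\|_{H_+},\qquad g\in H_+ .
\]
\end{lemma}

\begin{proof}
We bound the full spectral density $\mathcal S(\xi,\omega)$ of $K$ from below. The identity $u^{-\delta}=\Gamma(\delta)^{-1}\int_0^\infty v^{\delta-1}e^{-v-v\sigma^2/\theta_t}\,dv$ shows that $u^{-\delta}$, as a function of $\sigma$, has spectral density
\[
\pi_0(\xi)\propto\int_0^\infty v^{\delta-3/2}e^{-v-\theta_t\xi^2/(4v)}\,dv .
\]
Restricting the integral to $[1+|\xi|,2+|\xi|]$ gives $\pi_0(\xi)\ge ce^{-b|\xi|}$ for some $b>0$.

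By \eqref{eq:spec}, $S(\sigma,\omega)=u^{-\delta}S(0,\omega)\varphi_\omega(\sigma)$, where
\[
\varphi_\omega(\sigma)=e^{-a(u^\beta-1)}\quad\text{(SE)},\qquad
\varphi_\omega(\sigma)=\prod_j\big(1+a_j(u^\beta-1)\big)^{-s}\quad\text{(Mat\'ern)}.
\]
Here $a=\sum_j\theta_j^2\omega_j^2/4$ and $a_j=\theta_j^2\omega_j^2/(2\nu+\theta_j^2\omega_j^2)\le1$. As a function of $\sigma^2$, $\varphi_\omega$ is a completely monotone function composed with the Bernstein function $u^\beta-1$, so it is completely monotone. It is thus a mixture of Gaussians, and hence the characteristic function of a random variable $Y_\omega$. Its second moment $-\varphi_\omega''(0)$ is at most $Ca$ for the SE kernel and at most $C$ for the Mat\'ern kernel. By Jensen's inequality,
\begin{align*}
\mathcal S(\xi,\omega)=S(0,\omega)\,\mathbb E\,\pi_0(\xi-Y_\omega)
&\ge cS(0,\omega)\,e^{-b|\xi|}\,e^{-b(\mathbb EY_\omega^2)^{1/2}}\\
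&\ge ce^{-b|\xi|}\prod_{j=1}^D\hat\psi(\theta_+\omega_j).
\end{align*}
For the SE kernel, the last step uses $e^{-C\sqrt a}\ge ce^{-a}$.

Shifting the contour shows that the Fourier transform of $e^{-t^2}\phi(t)$ is bounded by $Ce^{-b|\xi|}$. The claim now follows from the formula $\|w\|_K^2=\int|\hat w|^2/\mathcal S$.
\end{proof}

\textit{Reduction.} Take a procedure with accuracy $\epsilon$. Let $(\sigma_i,\x_i)$, $i\le n$, be its runs on the zero simulator, and let $\Ct=\sum_i\sigma_i^{-\gamma}$. Call $F(t,\x)$ \textit{admissible} if it vanishes at these runs, vanishes identically at $t=t_1,\dots,t_m$, and $W=F(t,\x)\psi(y/\theta_+)$ satisfies $\|W\|_K\le R$. Then $f=F$ satisfies Assumption~\ref{as:term} with $W_1=0$ and $W_2=\dots=W_{m+1}=W$, and likewise $f=-F$. The procedure makes the same runs and returns the same prediction for both. Hence
\begin{equation}\label{eq:fool}
\sup_\Omega|F(0,\cdot)|\le\epsilon\qquad\text{for every admissible }F.
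\end{equation}
We build such functions from the factors $b_\sigma(t)=\tanh(\pi(t-\sigma)/(4b))$. They are bounded by one on the strip, vanish at $\sigma$, and satisfy $|b_\sigma(0)|\ge c\sigma$ for $0<\sigma\le t_1$. Put $\Phi_J(t)=e^{-t^2}\prod_{l\le J}b_{t_l}(t)$.

\textit{Case (a).} By adding points if necessary, assume $n\ge2$. Fix a cube $Q\subset\Omega$ with normalized Lebesgue measure. Consider the real trigonometric polynomials with period cell $Q$ and integer frequencies in the hyperbolic cross $\prod_j\max(1,|k_j|)\le M$. This space has dimension of order $M\log^{d-1}M$ \citep{DTU}. We can therefore choose $M\le Cn/\log^{d-1}n$ so that the dimension is at least $2n$.

The subspace vanishing at $\x_1,\dots,\x_n$ has dimension at least $n$. The diagonal of its $L^2(Q)$ reproducing kernel integrates to this dimension, so the subspace contains $g$ with $\|g\|_{L^2(Q)}=1$ and $\sup_Q|g|\ge\sqrt n$. Multiply $g$ by a fixed smooth compactly supported function equal to one on $\Omega$. The norm of $H_+$ is equivalent to $\sum_{\max_j\alpha_j\le s}\|\partial^\alpha g\|_{L^2(\R^d)}$, so $\|g\|_{H_+}\le CM^s$.

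By Lemma~\ref{lem:test}, $F=cM^{-s}\Phi_m(t)g(\x)$ is admissible. Then \eqref{eq:fool} gives
\[
\epsilon\ge cM^{-s}\sqrt n\ge cn^{-\nu}\log^{p\nu}n .
\]
Thus $n\ge c\epsilon^{-1/\nu}U^p$, and each run costs at least $t_1^{-\gamma}$.

\textit{A subspace for the SE kernel.} The functions
\[
e_\alpha(\x)=\sqrt{2^{|\alpha|}/\alpha!}\,(\x/\theta_+)^\alpha\exp(-\|\x\|_2^2/\theta_+^2)
\]
form the orthonormal basis of $H_+$ obtained by expanding $\exp(2\x\cdot\x'/\theta_+^2)$. For $k\ge2$, let $\mathbf e(\x)$ be the vector of the $M=k^d$ functions with $\max_j\alpha_j<k$. The coefficients of a polynomial of degree less than $k$ in each variable are at most $C^k$ times its maximum modulus on $Q$, as one sees from its Chebyshev expansion. Since $\alpha!\le k^{dk}$, it follows that
\begin{equation}\label{eq:sub}
\sup_\Omega|\mathbf e(\cdot)^\top\mathbf a|\ge e^{-Ck\log k}\|\mathbf a\|_2,\qquad \mathbf a\in\R^M .
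\end{equation}

\textit{Case (b).} Let $k=\lfloor\sqrt U/\log U\rfloor$ and $J=\lfloor\sqrt{2U/\log T}\rfloor-J_0$, where $J_0$ is a large constant. For small $\epsilon$ we have $J\ge m$. Suppose that fewer than $k^d$ runs are at levels beyond $J$. Then some unit vector $\mathbf a$ satisfies $\mathbf e(\x_i)^\top\mathbf a=0$ at all of them, and $F=c\,\Phi_J(t)\,\mathbf e(\x)^\top\mathbf a$ is admissible. By \eqref{eq:sub},
\begin{align*}
\log\sup_\Omega|F(0,\cdot)|&\ge-\tfrac12J^2\log T-C\sqrt U\\
&\ge-U+J_0\sqrt{2U\log T}-\tfrac12J_0^2\log T-C\sqrt U,
\end{align*}
with $C$ independent of $J_0$. For large $J_0$ and small $\epsilon$, this exceeds $-U$ and contradicts \eqref{eq:fool}. Hence $\Ct\ge k^dt_J^{-\gamma}$, which is the stated bound.

\textit{Case (c).} The runs may now all have different tuning parameters, so we use a matrix Blaschke product \citep{Potapov}. Let $\Theta_0$ be the $M\times M$ identity matrix. Given $\Theta_{i-1}$, let $\Pi_i$ be the orthogonal projector onto the span of the real vector $\Theta_{i-1}(\sigma_i)^\top\mathbf e(\x_i)$, and set
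\[
\Theta_i(t)=\Theta_{i-1}(t)\big(I-\Pi_i+b_{\sigma_i}(t)\Pi_i\big).
\]
Then $\mathbf e(\x_i)^\top\Theta_i(\sigma_i)=0$, and later factors preserve this identity because they multiply on the right. The matrix $\Theta=\Theta_n$ is holomorphic with spectral norm at most one on the strip, and it is real on $\R$. Each $\Pi_i$ has rank at most one, and $c\sigma\ge\exp(-C\sigma^{-\gamma})$ on $(0,t_1]$. Therefore
\[
|\det\Theta(0)|\ge\prod_i|b_{\sigma_i}(0)|\ge\exp(-C\,\Ct).
\]
So there is a real unit vector $\mathbf a$ with $\|\Theta(0)\mathbf a\|_2\ge\exp(-C\,\Ct/M)$. Applying Lemma~\ref{lem:test} to each of the $M$ components shows that
\[
F(t,\x)=cM^{-1}\Phi_m(t)\,\mathbf e(\x)^\top\Theta(t)\,\mathbf a
\]
is admissible. Now \eqref{eq:fool} and \eqref{eq:sub} give
\[
U\le C\,\Ct/k^d+Ck\log k .
\]
Take $k=\lfloor c_2U/\log U\rfloor$, with $c_2$ so small that the last term is at most $U/2$. Then $\Ct\ge ck^dU\ge cU^{d+1}/(\log U)^d$. \qed

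\end{document}
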